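\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\LARGE\bfseries On the rate of convergence of image classifiers computable in polynomial time}

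\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
In the generalized hierarchical max-pooling model, least squares convolutional networks converge at a rate whose exponent does not depend on the size of the image. We determine, up to constant factors, the best exponent of an efficient classifier in this model. If the image has $D$ window positions and the window functions have smoothness $p$, this exponent is of order $p/(p+\sqrt D)$. It is attained by an explicit classifier. The matching lower bound holds unconditionally for statistical query algorithms, and for all polynomial-time algorithms under the sparse LPN hypothesis. Hence efficient classifiers cannot escape the curse of dimensionality in this model, but for a square image the relevant dimension is the side length rather than the number of pixels. For models of order at least three this remains true, up to a logarithmic factor, if the image is uniformly distributed.

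\section{Introduction}

\subsection{Scope of this article}
Kohler, Krzy\.zak and Walter (2022) proposed an explanation for the success of convolutional networks. They introduced a model in which the class of an image depends on the presence of several objects at unknown positions. In this model they proved for a least squares convolutional network a rate whose exponent is free of the number of pixels. Their estimate is a global minimizer of a nonconvex empirical risk, and in their experiments it is replaced by the output of a stochastic gradient method. The explanation therefore applies to computable classifiers only if some efficient algorithm has a comparable rate. In this article we determine the order of the best exponent which an efficient algorithm can have in their model.

\subsection{Image classification}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent with common distribution $P$. Here $\bX\in[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$ is the array of grey values of an image and $Y\in\{0,1\}$ is its class. Let $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$ be the a posteriori probability and $f^*=\IND_{\{\eta>1/2\}}$ the Bayes classifier. We judge a classifier $f_n$ by its excess risk
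\[
\Ex(f_n,P)=\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}.
\]
For a plug-in classifier $f_n=\IND_{\{\eta_n\geq1/2\}}$, Theorem 1.1 in Gy\"orfi et al.\ (2002) gives
\begin{equation}\label{plugin}
\Ex(f_n,P)\leq 2\,\EXP|\eta_n(\bX)-\eta(\bX)|.
\end{equation}

\subsection{Efficient classifiers}
We use two notions of efficiency. A \emph{polynomial-time classifier} is a randomized algorithm which reads binary digits of the sample and of $\bx$ and returns $f_n(\bx)$ after at most $c\cdot n^c$ steps. The algorithm and $c$ may depend on all parameters of the model, including $d_1$ and $d_2$.

A \emph{statistical query classifier} with tolerance $\tau$ (Kearns (1998)) does not see the sample. It adaptively chooses measurable functions $\phi$ with values in $[-1,1]$, receives for each of them a number within $\tau$ of $\EXP\phi(\bX,Y)$, and then outputs a decision rule. It may be randomized, and only the number of its queries is restricted. Its excess risk is taken in the worst case over the permitted answers.

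Our lower bound for the first notion uses a complexity assumption. Let $\FF_q$ be the field with $q$ elements and let the secret $s$ be uniform on $\FF_q^{N'}$. An \emph{equation of sparsity $\kappa$} is a pair $(a,b)$, where $a$ is uniform among the vectors in $\FF_q^{N'}$ with exactly $\kappa$ nonzero entries. In the \emph{null case} $b$ is uniform on $\FF_q$ and independent of $a$. In the \emph{planted case} $b$ equals $\langle a,s\rangle$ with probability $1/2$ and is drawn as in the null case otherwise. Given $s$, the equations are independent.

\medskip\noindent\textbf{Hypothesis (S).}
\emph{There are $\gamma\in(0,1/2)$ and $\kappa_0\in\N$ with the following property. Let $\kappa\geq\kappa_0$ be fixed and let $q=(N')^{o(1)}$ be a power of two. Then for every randomized polynomial-time algorithm which receives $\lfloor (N')^{\gamma\kappa}\rfloor$ equations, the probabilities of acceptance in the planted and in the null case differ by $o(1)$ as $N'\to\infty$.}

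\medskip
This is a form of the sparse LPN (learning parity with noise) assumption, see Alekhnovich (2003) for $q=2$ and Dao et al.\ (2023) for general fields. The known polynomial-time algorithms need roughly $(N')^{\kappa/2}$ equations. We require only that the hypothesis holds for some $\gamma>0$.

\subsection{The generalized hierarchical max-pooling model}
Let $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$, and set
\[
U=\{1,\dots,d_1-2^l+1\}\times\{1,\dots,d_2-2^l+1\},\qquad D=|U|,\qquad D_0=\min\{d_1,d_2\}-2^l+1.
\]
For $u\in U$ the \emph{window} $\bx_{[u]}\in[0,1]^{4^l}$ is the restriction of $\bx$ to $u+\{0,\dots,2^l-1\}^2$. If the window is small compared with the image, then $D$ is close to $d_1d_2$. The following model is due to Kohler, Krzy\.zak and Walter (2022).

\begin{definition}\label{de1}
\textbf{a)} The hierarchical function of level $0$ is the grey value of a single pixel. A hierarchical function of level $j\geq1$ is a function of a $2^j\times2^j$ array of the form $g_0(f_1,\dots,f_4)$. Here $f_1,\dots,f_4$ are hierarchical functions of level $j-1$ of the four quadrants of the array, and $g_0:\R^4\to[0,1]$. The functions $g_0$ occurring in this recursion are called node functions.

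\noindent\textbf{b)} Let $d^*\in\N$, $p_1,p_2\geq1$ and $C>0$. We denote by $\PP$ the set of all distributions of $(\bX,Y)$ with
\[
\eta(\bx)=g(m_1(\bx),\dots,m_{d^*}(\bx)),\qquad m_a(\bx)=\max_{u\in U}f^{(a)}(\bx_{[u]}),
\]
where $g:\R^{d^*}\to[0,1]$ is $(p_2,C)$--smooth and each $f^{(a)}$ is a hierarchical function of level $l$ with $(p_1,C)$--smooth node functions. The number $d^*$ is the order of the model. The set of those $P\in\PP$ for which $\bX$ is uniformly distributed is denoted by $\PP_{unif}$.
\end{definition}

For $P\in\PP$, the network classifier of Kohler, Krzy\.zak and Walter (2022) satisfies
\begin{equation}\label{kkw}
\Ex(f_n,P)\leq c\cdot\sqrt{\log(d_1d_2)}\cdot(\log n)^2\cdot\max\Big\{n^{-\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+d^*}}\Big\}.
\end{equation}

\subsection{Main results}
We show that the best rate of an efficient classifier on $\PP$ is
\[
n^{-\Theta\left(\frac{p_1}{p_1+\sqrt D}\right)},
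\]
where the constants in $\Theta$ do not depend on $d_1$, $d_2$ and $p_1$. Theorem \ref{th1} gives a classifier with this rate. Theorem \ref{th2} gives the lower bound, without assumptions for statistical query classifiers and under Hypothesis (S) for polynomial-time classifiers. Thus the exponent tends to zero with the size of the image for every efficient way of training a network. It does so much more slowly than the exponent $1/(2+d_1d_2)$ which follows from the Lipschitz continuity of $\eta$ alone.

The square root has the following origin. A function of the largest of $D$ numbers is approximated, with a small constant error, by a sum of functions of $O(\sqrt D)$ of these numbers. This yields the upper bound. For the lower bound we construct a function of a maximum of $O(k^2)$ terms, each depending on two independent variables, which is almost uncorrelated with every function of $k$ variables.

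\subsection{Discussion of related results}
Bounds of the type (\ref{kkw}) were extended to the cross-entropy loss by Kohler and Langer (2025) and to rotated objects by Kohler and Walter (2023). These results concern empirical risk minimizers. Kohler, Krzy\.zak and S\"anger (2024) obtain a dimension-free rate for stochastic gradient descent in the case $\eta=m_1$. They use so many parallel networks that the random initialization already contains good ones, and they do not obtain a polynomial running time. We are not aware of an earlier computational lower bound for $\PP$, or of an efficient classifier whose exponent on $\PP$ is of larger order than $1/D$.

Daniely, Linial and Shalev-Shwartz (2013) showed that efficient algorithms need more data than unrestricted ones for agnostic learning of halfspaces over sparse vectors, assuming that random 3CNF formulas are hard to refute. We follow their plan of turning a good learner into a test for random constraint systems. In the agnostic setting the labels are unrestricted. Here $\eta$ itself must have the prescribed form, and this is the main difficulty. On a finite set of grey values, $g(m_1)$ is a probabilistic decision list, for which Kearns and Schapire (1994) gave an efficient algorithm under a monotonicity condition. Our statistical query argument is of the type used by Feldman, Perkins and Vempala (2018) for planted constraint satisfaction problems.

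The closest results on the square root come from complexity theory. Nisan and Szegedy (1994) determined the approximate degree of the OR function. Podolskii and Proskurin (2022), building on Beigel (1994), showed that on inputs with at most $D$ ones, the weight needed to represent the sign of a decision list by a polynomial drops sharply at a degree of order $\sqrt D$. These results concern representations by polynomials and do not restrict general algorithms.

Several of our tools are borrowed. Section \ref{se2} uses the multicalibration iteration of H\'ebert-Johnson et al.\ (2018). Lemma \ref{le5} uses a peaked polynomial of the kind found in Borwein, Erd\'elyi and K\'os (1999) and is an analogue of the upper bound of Podolskii and Proskurin (2022). The nodes in Lemma \ref{le2} follow \v{S}palek (2008). The telescoping in Lemma \ref{le9} is a dual form of Beigel's argument, cf.\ Thaler (2016). The encoding in that lemma combines secret sharing (Shamir (1979), Ben-Or, Goldwasser and Wigderson (1988)) with parity constraints on graphs (cf.\ Urquhart (1987)), in the spirit of the private circuits of Ishai, Sahai and Wagner (2003).

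\subsection{Notation}
Write $p=j+\sigma$ with $j\in\N_0$ and $0<\sigma\leq1$. A function on $\R^d$ is $(p,C)$--smooth if its partial derivatives of order $j$ exist and are H\"older continuous with exponent $\sigma$ and constant $C$. We set $[N]=\{0,\dots,N-1\}$, $t_+=\max\{t,0\}$ and $\clip(t)=\min\{t_+,1\}$. The restriction of $z=(z_i)_{i\in V}$ to $A\subseteq V$ is $z_A$. The letter $c$ denotes positive constants which may change from line to line and may depend on the parameters of $\PP$, but not on $n$ or $P$.

\subsection{Outline of the paper}
Section \ref{se2} defines the classifier. The results are stated in Section \ref{se3}, and Section \ref{se4} contains the proofs.

\section{A polynomial-time image classifier}\label{se2}
Set
\[
\bar p=\lfloor p_1\rfloor,\quad M=\lceil\sqrt{2D}\rceil,\quad \nu=\lceil\log_2(8d^*)\rceil,\quad T=d^*\nu M,\quad \theta=2+d^*+\frac{2\cdot4^l\cdot T}{\bar p}.
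\]
Let $\tau$ be the largest power of $1/2$ with $\tau\leq n^{-1/5}$, and let $\varepsilon$ be the smallest power of $1/2$ with $\varepsilon^\theta\geq\tau$. Let $\lfloor\cdot\rfloor_\varepsilon$ denote componentwise rounding down to a multiple of $\varepsilon$, and put $\Gamma=\varepsilon\Z\cap[0,1]$. Partition $[0,1]^{4^l}$ into $K$ cubes whose side is the largest power of $1/2$ not exceeding $\varepsilon^{1/\bar p}$. Then $K\leq c\,\varepsilon^{-4^l/\bar p}$.

Let $\HH$ be the set of all functions
\[
z\mapsto\big\lfloor\clip\big(\Pi(\lfloor z\rfloor_\varepsilon)\big)\big\rfloor_\varepsilon\qquad(z\in[0,1]^{4^l}),
\]
where $\Pi$ is a polynomial of degree less than $\bar p$ with coefficients in $\varepsilon\Z\cap[-1/\varepsilon,1/\varepsilon]$. A \emph{basic set} is a set of images of the form
\[
\big\{\bx\,:\,\bx_{[u]}\in S,\ \bx_{[u']}\in S',\ h(\bx_{[u]})\diamond h'(\bx_{[u']})\big\}
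\]
with $u,u'\in U$, cubes $S,S'$ of the partition, $h,h'\in\HH$ and $\diamond\in\{>,\geq,=\}$. A \emph{test set} is an intersection of at most $T$ basic sets.

Split off $\tau^{-2}$ disjoint subsamples of size $\lfloor n\tau^2\rfloor$, and start with $\eta^{(0)}=1/2$. In round $t=0,\dots,\tau^{-2}-1$ use a new subsample to compute the empirical mean of
\begin{equation}\label{means}
(Y-\eta^{(t)}(\bX))\cdot\IND_B(\bX),\qquad B=A\cap\{\lfloor\eta^{(t)}\rfloor_\varepsilon=y\},
\end{equation}
for every test set $A$ and every $y\in\Gamma$. If all these means are at most $2\tau$ in absolute value, stop. Otherwise take the first $B$ whose mean is larger in absolute value, let $\sigma$ be the sign of this mean, and set
\[
\eta^{(t+1)}=\clip\big(\eta^{(t)}+\sigma\cdot\tau\cdot\IND_B\big).
\]
Let $\eta_n$ be the last function obtained and set $f_n=\IND_{\{\eta_n\geq1/2\}}$. In the statistical query version of $f_n$, the empirical means are replaced by queries of tolerance $\tau$.

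\section{Main results}\label{se3}
In both theorems $d_1,d_2,l,d^*,p_1,p_2$ and $C$ are fixed and arbitrary as in Definition \ref{de1}.

\begin{theorem}\label{th1}
The classifier $f_n$ of Section \ref{se2} is a polynomial-time classifier, and for all sufficiently large $n$
\[
\sup_{P\in\PP}\Ex(f_n,P)\leq n^{-c_1\cdot\frac{p_1}{p_1+\sqrt D}},
\]
where $c_1>0$ depends only on $l$ and $d^*$. The same bound holds for its statistical query version, which makes polynomially many queries of tolerance at least $n^{-1/5}/2$.
\end{theorem}

\begin{theorem}\label{th2}
Set $p^*=p_1$ if $d^*\geq2$ and $p^*=p_1p_2$ if $d^*=1$. Assume one of the following:
\begin{itemize}
\item[(i)] For each $n$, $f_n$ is a statistical query classifier which makes at most $\exp(n^{1/D})$ queries of tolerance $1/n$.
\item[(ii)] Hypothesis (S) holds and $f_n$ is a polynomial-time classifier.
\end{itemize}
Then the following holds for all sufficiently large $n$.

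\noindent\textbf{a)} We have
\[
\sup_{P\in\PP}\Ex(f_n,P)\geq n^{-c_2\cdot\frac{p^*}{p^*+\sqrt D}}.
\]
\textbf{b)} If $d^*\geq3$, then
\[
\sup_{P\in\PP_{unif}}\Ex(f_n,P)\geq n^{-c_2\cdot\frac{p_1}{p_1+D_0/\sqrt{\log(2D_0)}}}.
\]
The constant $c_2$ is absolute in case (i) and depends only on $\gamma$ and $\kappa_0$ in case (ii).
\end{theorem}

\noindent\textbf{Remark 1.}
The exponents in Theorem \ref{th1} and Theorem \ref{th2} a) agree up to a factor which is independent of the size of the image and of $p_1$. They have the order of the exponent of Stone (1982) for $p_1$--smooth functions of $\sqrt D$ variables. For square images $D_0=\sqrt D$, so part b) loses only a factor of order $\sqrt{\log D}$.

\medskip\noindent\textbf{Remark 2.}
Under Hypothesis (S), no polynomial-time training procedure attains (\ref{kkw}) uniformly on $\PP$ for large images, whatever architecture, loss function and initialization it uses. Case (i) covers gradient descent on the population risk of any network of polynomial size, if the partial derivatives of the loss are clipped to $[-1,1]$ and their means are known only up to an arbitrary error of size $1/n$.

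\medskip\noindent\textbf{Remark 3.}
The lower bound is not caused by the hierarchy. In part a) the window functions depend on a single pixel, and for $d^*\geq2$ the function $g$ is known and equals $1/2+c\,(t_1-t_2)$ on $[0,1]^{d^*}$. The cause is the combination of max-pooling with a non-monotone $g$. If $g$ is nondecreasing in every argument, the exponent need not depend on $D$, see Remark 5.

\medskip\noindent\textbf{Remark 4.}
We have not optimized the constants, and the theorems are asymptotic in $n$. As usual in minimax bounds, the unfavourable distributions depend on $n$. Their a posteriori probabilities are close to $1/2$, so Theorem \ref{th2} makes no statement under margin conditions.

\section{Proofs}\label{se4}

\subsection{Auxiliary results}

\begin{lemma}\label{le1}
For every $M\in\N$ there is a polynomial $\varphi_M$ of degree $M-1$ with $\varphi_M(0)=1$,
\[
0\leq\varphi_M(t)\leq\min\{1,(M^2t)^{-1}\}\quad(0<t\leq1),\qquad \varphi_M(t)\geq4/\pi^2\quad(0\leq t\leq M^{-2}).
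\]
\end{lemma}
\begin{proof}
Take the Fej\'er kernel, $\varphi_M(\sin^2x)=\sin^2(Mx)/(M\sin x)^2$. For the last bound note that $x\in[0,\pi/2]$ and $\sin x\leq1/M$ imply $Mx\leq\pi/2$, hence $\sin(Mx)\geq(2/\pi)M\sin x$.
\end{proof}

\begin{lemma}\label{le2}
Let $r\in\N$, $t_0=1$ and $t_j=200j^2$ for $j=1,\dots,r$. There are $\ell_0,\dots,\ell_r\in\R$ with $\sum_{j\geq1}|\ell_j|\leq1/50$ and $\ell_0\geq49/50$ such that $\Pi(0)=\sum_{j=0}^r\ell_j\Pi(t_j)$ for all polynomials $\Pi$ of degree at most $r$.
\end{lemma}
\begin{proof}
Lagrange interpolation gives $\ell_j=\prod_{i\neq j}t_i/(t_i-t_j)$. For $j\geq1$,
\[
|\ell_j|=\frac1{200j^2-1}\prod_{1\leq i\leq r,\,i\neq j}\frac{i^2}{|i^2-j^2|}=\frac1{200j^2-1}\cdot\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\leq\frac2{199j^2}.
\]
These bounds sum to less than $1/50$. The choice $\Pi=1$ gives the bound on $\ell_0$.
\end{proof}

\begin{lemma}\label{le3}
There is $h_0>0$ such that for every even $w\geq4$ there is a connected $3$-regular graph on $w$ vertices in which at least $h_0|O|$ edges leave each vertex set $O$ with $|O|\leq w/2$.
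\end{lemma}
\begin{proof}
For large $w$ see Bollob\'as (1988). The finitely many other $w$ are covered by decreasing $h_0$.
\end{proof}

\begin{lemma}\label{le4}
If $\Delta$ is a multilinear polynomial of degree at most $w$ in independent uniform signs, then $(\EXP|\Delta|^r)^{1/r}\leq r^{w/2}(\EXP\Delta^2)^{1/2}$ for all $r\geq2$.
\end{lemma}
\begin{proof}
This is Bonami's inequality, see Theorem 9.21 in O'Donnell (2014).
\end{proof}

\subsection{An approximation result for max-pooling}
In this subsection we use the notation of Section \ref{se2}.

\begin{lemma}\label{le5}
For $a=1,\dots,d^*$ let $\tilde f^{(a)}$ coincide on each cube of the partition with some function from $\HH$, and set $\tilde m_a(\bx)=\max_{u\in U}\tilde f^{(a)}(\bx_{[u]})$. For every $\sigma:\R^{d^*}\to\{-1,1\}$ there is a linear combination $\Phi=\sum_Ab_A\IND_A$ of indicators of test sets with
\[
\sup_{\bx}|\Phi(\bx)-\sigma(\tilde m_1(\bx),\dots,\tilde m_{d^*}(\bx))|\leq\frac12
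\qquad\text{and}\qquad
\sum_A|b_A|\leq c\,\varepsilon^{-d^*}K^{2T}.
\]
\end{lemma}
\begin{proof}
Sort the positions $u\in U$ by decreasing value of $\tilde f^{(a)}(\bx_{[u]})$, breaking ties by a fixed order on $U$. Let $R_a(u)\in\{0,\dots,D-1\}$ be the number of positions preceding $u$. Put $\Pi(j)=\varphi_M(j/D)^\nu$. By Lemma \ref{le1}, $\Pi(0)=1$ and $0\leq\Pi(j)\leq(2j)^{-\nu}$ for $1\leq j<D$. Hence $\sum_{j=1}^{D-1}\Pi(j)\leq2^{1-\nu}\leq1/(4d^*)$. Define
\[
\Phi(\bx)=\sum_{u_1,\dots,u_{d^*}\in U}\sigma\big(\tilde f^{(1)}(\bx_{[u_1]}),\dots,\tilde f^{(d^*)}(\bx_{[u_{d^*}]})\big)\cdot\prod_{a=1}^{d^*}\Pi(R_a(u_a)).
\]
The term in which all ranks vanish equals $\sigma(\tilde m_1,\dots,\tilde m_{d^*})$. The absolute values of the other terms sum to at most $(1+1/(4d^*))^{d^*}-1<1/2$.

The event that $u'$ precedes $u$ is a disjoint union of $K^2$ basic sets. So $R_a(u)$ is a sum of at most $DK^2$ indicators of basic sets. For $y\in\Gamma$ the event $\tilde f^{(a)}(\bx_{[u]})=y$ is a disjoint union of $K$ basic sets, since the constant $y$ belongs to $\HH$. Write the factor $\sigma(\cdots)$ as a sum over the $|\Gamma|^{d^*}$ possible arguments and multiply out. Every resulting product has at most $d^*(1+\nu(M-1))\leq T$ indicators as factors. The coefficients of $\Pi$ do not depend on $n$, which gives the second bound.
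\end{proof}

\subsection{Graphs which hide maxima}

\begin{definition}\label{de2}
Let $k\in\N$. A connected graph $G=(V,E)$ \textbf{hides maxima to order $k$} if there are a family $\A$ of subsets of $V$ and real numbers $\psi(B)$, indexed by the nonempty sets $B\subseteq V$, with the following properties.
\begin{itemize}
\item[(H1)] Every set of at most $k$ vertices is contained in a member of $\A$.
\item[(H2)] For $A\in\A$ we have $|A|<|V|/2$, and $V\setminus A$ induces a connected subgraph.
\item[(H3)] $\sum_{B\neq\emptyset}\psi(B)\,h(B\cap A)=h(\emptyset)$ for all $A\in\A$ and all real functions $h$.
\item[(H4)] $\sum_{B\neq\emptyset}(-\psi(B))_+<1/2$.
\end{itemize}
\end{definition}

Thus, seen from any $A\in\A$, the empty set looks like an almost positive mixture of nonempty sets.

\begin{lemma}\label{le6}
There is an absolute constant $c_3$ such that for every $k\in\N$ some graph with at most $c_3k^2$ edges, and no more vertices than edges, hides maxima to order $k$.
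\end{lemma}
\begin{proof}
Let $r=\lceil1+3/h_0\rceil\cdot k$ and take the graph of Lemma \ref{le3} with $w=200r^2$. It has $300r^2$ edges. Let $\A$ consist of all sets of at most $r$ vertices with connected complement, so that (H2) holds.

Delete a set $A_0$ of at most $k$ vertices. At most $3k$ edges leave $A_0$. Hence the remaining components of size at most $w/2$ have at most $3k/h_0$ vertices in total. Adding them to $A_0$ gives a set of at most $r$ vertices whose complement is the only larger component. This proves (H1).

With the numbers of Lemma \ref{le2}, set $\psi(B)=\ell_j/\binom w{t_j}$ if $|B|=t_j$, and $\psi(B)=0$ for all other $B$. Then (H4) holds. A uniformly chosen set $B$ of size $t$ contains a given set $A'$ with probability $\binom t{|A'|}/\binom w{|A'|}$. By inclusion and exclusion, the mean of $h(B\cap A)$ is therefore a polynomial in $t$ of degree at most $|A|\leq r$. Its value at $t=0$ is $h(\emptyset)$, so Lemma \ref{le2} yields (H3).
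\end{proof}

For uniformly distributed images we have to use the pixel grid as our graph. In the grid, $k$ vertices can cut off of the order of $k^2$ others, so the above argument fails. We replace the uniformly chosen set $B$ by a random cascade, built from the following kernels.

\begin{lemma}\label{le7}
For every $M\in\N$ there is a Markov kernel $\Lambda_M$ on $[0,1]$ with the following properties.
\begin{itemize}
\item[a)] For every polynomial $\Pi$, $\Lambda_M\Pi$ is a polynomial of degree at most $\min\{\deg\Pi,4M\}$.
\item[b)] If $t'$ has distribution $\Lambda_M(t,\cdot)$, then $\EXP t'=(1-\delta_M)t$ and $\EXP(t')^2\leq t^2+\delta_Mt$. Here $\delta_M\geq0$, and $M^2\delta_M$ is bounded by an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
For $x,y$ in the unit sphere $\mathbb S^4\subset\R^5$ put $d(x,y)=(1-\langle x,y\rangle)/2$, and fix $o\in\mathbb S^4$. Given $t$, choose $x$ with $d(x,o)=t$. Let $Z\in\mathbb S^4$ have a density proportional to $\varphi_M(d(x,\cdot))^4$ with respect to the uniform distribution. Set $\varrho=d(x,Z)$ and $t^*=d(Z,o)$. The density of $\varrho$ on $[0,1]$ is proportional to $\varphi_M(y)^4y(1-y)$. By Lemma \ref{le1},
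\[
\delta_M:=\EXP\varrho\leq\frac{\int_0^1y^2\min\{1,(M^2y)^{-4}\}\,dy}{(4/\pi^2)^4\int_0^{M^{-2}}y(1-y)\,dy}\leq\frac{8\,(\pi^2/4)^4}{M^2}.
\]
The spherical law of cosines gives
\begin{equation}\label{cosine}
t^*=a^2+b^2-2abW_1,\qquad a=\sqrt{t(1-\varrho)},\quad b=\sqrt{(1-t)\varrho},
\end{equation}
where $W$ is uniform on $\mathbb S^3$ and independent of $\varrho$. The right-hand side is $\|ae_1-bW\|^2$, and $\|\cdot\|^{-2}$ is superharmonic on $\R^4$. Hence $\EXP\{1/t^*\,|\,\varrho\}\leq1/a^2$ for $t>0$, and so $\EXP\{(1-\varrho)t/t^*\}\leq1$. Therefore
\[
\Lambda_M\Pi(t)=\Pi(0)+t\cdot\EXP\Big\{(1-\varrho)\cdot\frac{\Pi(t^*)-\Pi(0)}{t^*}\Big\}
\]
defines a Markov kernel: it moves to $t^*$ with weight $(1-\varrho)t/t^*$ and puts the remaining mass at $0$. The choices $\Pi(t)=t$ and $\Pi(t)=t^2$ give b), since $\EXP t^*\leq t+\delta_M$.

Let $\Pi$ be a nonconstant polynomial. The odd moments of $W_1$ vanish, and $a^2+b^2$ and $a^2b^2$ have degree at most one and two in $t$. So by (\ref{cosine}) the expectation in the definition of $\Lambda_M\Pi$ is a polynomial in $t$ of degree at most $\deg\Pi-1$. Written as an integral over $\mathbb S^4$, it depends on $x$ only through the factor $\varphi_M(d(x,\cdot))^4(1-d(x,\cdot))$. Hence it is also a polynomial in $x$ of degree at most $4M-3$. Let $x$ move along a great circle through $o$, so that $t=(1-\cos\vartheta)/2$ for the angle $\vartheta$. We obtain a trigonometric polynomial in $\vartheta$ of degree at most $4M-3$. Thus the degree in $t$ is at most $4M-3$, which proves a).
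\end{proof}

\begin{lemma}\label{le8}
There is an absolute constant $c_4>0$ such that the nearest neighbour grid on $V=\{1,\dots,2^R\}^2$ hides maxima to every order $k\leq c_4\cdot2^R/\sqrt{R+1}$.
\end{lemma}
\begin{proof}
We take $c_4$ so small that $33k\leq2^{R-1}$. Let $\A$ consist of all sets with connected complement which can be covered by dyadic squares of total side length at most $33k$. Such a set has at most $(33k)^2<|V|/2$ elements, so (H2) holds.

Let $|A_0|\leq k$. The rows and columns which avoid $A_0$ lie in one component $O$ of $V\setminus A_0$. Let $O'$ be another component, joined to $A_0$ by $j$ edges. Each row which meets $O'$ also meets $A_0$, and so contains one of these edges. The same holds for columns. Since $O'$ is connected, it lies in a square of side $j$, and hence in four dyadic squares of side less than $2j$. The numbers $j$ sum to at most $4k$. Thus $V\setminus O$ is covered by dyadic squares of total side length at most $32k+k$. This proves (H1).

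Choose an absolute $M_0\in\N$ with $\delta_{M_02^j}\leq4^{-j-1}$ for all $j\geq0$. Give the whole grid a parameter $t\in[0,1]$. For $j=R-1,\dots,0$ let every dyadic square of side $2^j$ independently draw its parameter from that of its parent by the kernel $\Lambda_{M_02^j}$. Finally put each vertex into $B$, independently, with probability equal to its parameter. Let $\mu_t$ be the distribution of $B$. Under $\mu_0$ the set $B$ is empty.

\emph{Degree.} Let $A\in\A$, take the covering squares to be disjoint, and prescribe $B$ on their union. For a dyadic square $S\neq V$ let $\Pi_S$ be the probability that $B$ follows the prescription inside $S$, as a function of the parameter of the parent of $S$. If $S$ is not a single vertex, $\Pi_S$ is obtained by applying a kernel to the product of the functions of its four children. By Lemma \ref{le7} a), all $\Pi_S$ are polynomials, and the degree of $\Pi_S$ is at most the sum of the degrees belonging to the children. The degree is at most $4M_02^j$ for a covering square of side $2^j$, and zero for a square disjoint from the cover. Hence, for every $h$, $\sum_B\mu_t(B)h(B\cap A)$ is a polynomial in $t$ of degree at most $r=132M_0k$.

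\emph{Second moment.} By Lemma \ref{le7} b) we have $4^Rt/2\leq\EXP|B|\leq4^Rt$, and the parameter of a square of side $2^j$ has second moment at most $t^2+4^{-j}t$. This also bounds the probability that $B$ contains two given distinct vertices whose smallest common dyadic square has side $2^j$. There are at most $4^R4^j$ such ordered pairs. Therefore
\[
\EXP|B|^2\leq16^Rt^2+(R+1)4^Rt.
\]
For $\bar t=(R+1)4^{-R}$ it follows that $\mu_{\bar t}\{B\neq\emptyset\}\geq(\EXP|B|)^2/\EXP|B|^2\geq1/8$.

For $c_4$ small enough we have $200r^2\bar t\leq1$. With the numbers of Lemma \ref{le2} put $\psi_0=\sum_{j=0}^r\ell_j\mu_{t_j\bar t}$. Then $\sum_B\psi_0(B)h(B\cap A)=h(\emptyset)$, where the sum includes $B=\emptyset$. Moreover,
\[
1-\psi_0(\emptyset)=\sum_{j=0}^r\ell_j\,\mu_{t_j\bar t}\{B\neq\emptyset\}\geq\frac{49}{50}\cdot\frac18-\frac1{50}>\frac1{10}.
\]
So $\psi(B)=\psi_0(B)/(1-\psi_0(\emptyset))$ satisfies (H3), and its negative part has mass at most $1/5$.
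\end{proof}

\subsection{A function of a maximum without low order correlations}
The next lemma is the core of the lower bound. It produces a function with mean absolute value at least $2^{-O(J\log J)}$ whose low order correlations are at most $2^{-J^2/2}$. Constants in $O(\cdot)$ may depend on the graph.

\begin{lemma}\label{le9}
Let $G=(V,E)$ hide maxima to order $k$. Let $J\in\N$ be sufficiently large and $L=J^2$. Then there are a set $\Sigma$ whose cardinality $q=2^{O(J\log J)}$ is a power of two, maps $\lambda_e:\Sigma^2\to\{0,\dots,L+1\}$ for $e\in E$, and rational numbers $v_0,\dots,v_{L+1}\in[-1,1]$ with the following properties. The function
\[
F(z)=v_{\lambda(z)},\qquad\lambda(z)=\max_{e=\{i,j\}\in E}\lambda_e(z_i,z_j)\qquad(z\in\Sigma^V)
\]
attains the value $1$ and can be tabulated in time $2^{O(J\log J)}$. For $Z$ uniform on $\Sigma^V$,
\begin{equation}\label{lowcorr}
|\EXP\{F(Z)\,|\,Z_A\}|\leq2^{-J^2/2}\qquad\text{for all }A\subseteq V\text{ with }|A|\leq k.
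\end{equation}
\end{lemma}
\begin{proof}
Let $w=|V|$. Condition (H3) is a linear system with rational coefficients and (H4) is a strict inequality, so we may assume that $\psi$ is rational. Let $Q$ be a common denominator. Let $\B^+$ and $\B^-$ be the lists which contain each $B$ with $\psi(B)>0$ and $\psi(B)<0$, respectively, exactly $Q|\psi(B)|$ times. Then $|\B^-|\leq Q/2$.

\emph{In the first step} we construct a signed measure on $\N_0^V$ with very small marginals. Write $\mu\sim\mu'$ if two signed measures have the same marginal on every $A\in\A$. For $y\in\N_0^V$ let $y[B\to b]$ arise from $y$ by setting the coordinates in $B$ equal to $b$. Denoting point masses by $\delta_y$, we get from (H3)
\begin{equation}\label{move}
Q\,\delta_y\sim\sum_{B\in\B^+}\delta_{y[B\to b]}-\sum_{B\in\B^-}\delta_{y[B\to b]}.
\end{equation}
Let $\Y_b=\{y\in\N_0^V:\max_iy_i=b\}$, and let $\upsilon_b$ be the counting measure on $\Y_b$. For $0\leq a<J$ and $1\leq j\leq J$ let $\nu^\pm_{a,j}$ be the sum of the point masses at
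\begin{equation}\label{word}
y[B_1\to aJ+1]\cdots[B_j\to aJ+j]
\end{equation}
over all $y\in\Y_{aJ}$, $B_1,\dots,B_{j-1}\in\B^-$ and $B_j\in\B^\pm$. Since $B_j\neq\emptyset$, this measure lives on $\Y_{aJ+j}$. Put $\nu^-_{a,0}=\upsilon_{aJ}$. By (\ref{move}) we have $Q\nu^-_{a,j-1}\sim\nu^+_{a,j}-\nu^-_{a,j}$, and by induction
\[
\upsilon_{aJ}+\sum_{j=1}^J(-Q)^{-j}\nu^+_{a,j}\sim(-Q)^{-J}\nu^-_{a,J}.
\]
Let $n_a=|\Y_{aJ}|\cdot|\B^-|^J$ be the mass of $\nu^-_{a,J}$, and set $\nu^0_a=n_a\upsilon_{(a+1)J}-\nu^-_{a,J}$. Then
\begin{equation}\label{stage}
\upsilon_{aJ}+\sum_{j=1}^J(-Q)^{-j}\nu^+_{a,j}+(-Q)^{-J}\nu^0_a\sim(-Q)^{-J}n_a\,\upsilon_{(a+1)J}.
\end{equation}
Define $\vartheta_0=1$, $\vartheta_{a+1}=\vartheta_a(-Q)^{-J}n_a$ and
\[
v_0=1,\qquad v_{aJ+j}=\vartheta_a(-Q)^{-j}\quad(0\leq a<J,\ 1\leq j\leq J),\qquad v_{L+1}=0.
\]
For large $J$ we have $Q^{-J}n_a\leq(L+1)^w2^{-J}\leq2^{-2J/3}$. In particular $|v_b|\leq1$ for all $b$. Multiplying (\ref{stage}) by $\vartheta_a$ and summing over $a$ gives
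\begin{equation}\label{mu}
\mu:=\upsilon_0+\sum_{a=0}^{J-1}\Big(\sum_{j=1}^Jv_{aJ+j}\,\nu^+_{a,j}+v_{(a+1)J}\,\nu^0_a\Big)\sim\vartheta_J\,\upsilon_L.
\end{equation}
The right-hand side has total variation at most $2^{-2J^2/3}(L+1)^w\leq2^{-J^2/2}$.

\emph{In the second step} we describe $\mu$ by a small system of quadratic equations. We define three kinds of \emph{seeds}, each with an output in $\{0,\dots,L\}^V$. Repeated entries of a list count as different.
\begin{itemize}
\item There is one trivial seed, with output $0$.
\item Each tuple $(a,j,y,B_1,\dots,B_j)$ in the definition of $\nu^+_{a,j}$ is a seed with output (\ref{word}).
\item Each tuple $(a,y,B_1,\dots,B_J)$ in the definition of $\nu^-_{a,J}$, together with any $y'\in\Y_{(a+1)J}$ different from the point (\ref{word}) with $j=J$, is a seed with output $y'$.
\end{itemize}
The outputs of the seeds of the third kind make up the measures $\nu^0_a$. Hence $\mu$ is the sum of $v_{\max_iy_i}\cdot\delta_y$ over all seeds, where $y$ is the output of the seed.

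Encode the seeds injectively by bit strings of a common length $O(J)$, with unused fields set to zero. A Boolean circuit with $O(J\log J)$ NAND gates checks whether a string is a seed and computes its output in binary. Indeed, each of the at most $J$ operations in (\ref{word}) increments a counter and overwrites at most $w$ numbers of $O(\log J)$ bits. (The return to a counting measure after every $J$ steps in (\ref{stage}) is what keeps this circuit small.)

Fix a finite field $\KK$ of characteristic two with more than $w$ elements. Introduce a variable over $\KK$ for each of the $W=O(J\log J)$ inputs and gates. Impose $x^2=x$ for each input, $x''=1-xx'$ for each gate, and require the acceptance bit to be one. We obtain a polynomial map $\Psi$ of degree two on $\KK^W$, with $O(W)$ components, whose zeros $\xi$ correspond bijectively to the seeds. Write $y(\xi)$ for the output. For $i\in V$ let $\pi_i$ be the projection onto the coordinates which hold the binary digits of $y_i(\xi)$.

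\emph{In the third step} we distribute a zero of $\Psi$ over the graph. Let $r=\lfloor(w-1)/2\rfloor$ and fix distinct nonzero $t_i\in\KK$ for $i\in V$. A \emph{sharing} of a zero $\xi$ is a family $(\zeta_i,\sigma_i)_{i\in V}$ with
\[
\zeta_i=\pi_i(\xi),\qquad\sigma_i=\Pi(t_i),
\]
where $\Pi$ is a polynomial of degree at most $r$ with coefficients in $\KK^W$ and $\Pi(0)=\xi$. By interpolation there are $b_i\in\KK$ with $\Pi(0)=\sum_ib_i\Pi(t_i)$ for all polynomials of degree less than $w$. A family $(\zeta_i,\sigma_i)_{i\in V}$ is a sharing of some zero, which is then unique, if and only if
\begin{itemize}
\item $(\sigma_i)_{i\in V}$ lies in the linear space of the evaluations of polynomials of degree at most $r$,
\item $\zeta_j=\sum_ib_i\,\pi_j(\sigma_i)$ for all $j\in V$, and
\item $\sum_ib_i\,\Psi(\sigma_i)=0$.
\end{itemize}
For the last condition note that $\Psi\circ\Pi$ has degree at most $2r<w$, so the sum equals $\Psi(\Pi(0))$. Each of these conditions is a system of equations whose terms depend on a single vertex. Hence there are a $\KK$-vector space $H$ of dimension $O(W)$ and maps $\phi_i$ with values in $H$ such that the sharings are exactly the solutions of
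\begin{equation}\label{sumzero}
\sum_{i\in V}\phi_i(\zeta_i,\sigma_i)=0.
\end{equation}

Let $\Sigma$ be the vector space of all triples $z_i=(\zeta_i,\sigma_i,(r_{i,e})_{e\in E})$ with $r_{i,e}\in H$. Its cardinality is as claimed. Call the vertex $i$ \emph{correct} if $\zeta_i$ is the binary expansion of a number $y_i\leq L$, if $r_{i,e}=0$ for all $e\not\ni i$, and if
\begin{equation}\label{local}
\sum_{e\ni i}r_{i,e}=\phi_i(\zeta_i,\sigma_i).
\end{equation}
Call the edge $e=\{i,j\}$ correct if $i$ and $j$ are correct and $r_{i,e}=r_{j,e}$. Call $z$ correct if all edges are correct. Set $\lambda_e(z_i,z_j)=\max\{y_i,y_j\}$ if $e$ is correct, and $\lambda_e(z_i,z_j)=L+1$ otherwise. All these objects are explicit, which gives the bound on the time.

If $z$ is not correct, then $F(z)=0$. If $z$ is correct, summing (\ref{local}) in characteristic two yields (\ref{sumzero}). So $z$ contains a sharing of a zero $\xi$, and $F(z)=v_{\max_iy_i(\xi)}$.

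\emph{In the fourth step} we prove (\ref{lowcorr}). By (H1) and the tower property it suffices to prove the bound for $A\in\A$. Let $O=V\setminus A$, let $E_O$ be the set of edges inside $O$, and fix $z_A$. If a vertex of $A$ or an edge inside $A$ is incorrect, $F$ vanishes on all completions of $z_A$. Otherwise let $y_A$ be the numbers encoded in $z_A$. We count the correct completions which belong to a given zero $\xi$. There are none unless $y(\xi)_A=y_A$, so assume this.

Since $|A|\leq r$ by (H2), exactly $|\KK|^{W(r-|A|)}$ sharings of $\xi$ agree with $z_A$. Fix one of them. The values on all edges meeting $A$ are prescribed by $z_A$. It remains to choose $(r_e)_{e\in E_O}$ such that
\[
\sum_{e\in E_O,\,e\ni i}r_e=\phi_i(\zeta_i,\sigma_i)+\sum_{e\notin E_O,\,e\ni i}r_e\qquad(i\in O).
\]
Summing (\ref{local}) over $A$ shows that the values on the edges between $A$ and $O$ add up to $\sum_{i\in A}\phi_i(\zeta_i,\sigma_i)$. By (\ref{sumzero}), the right-hand sides above therefore sum to zero. Since $O$ is connected, the image of the linear map on the left consists of all families with sum zero, as one sees on a spanning tree. So there are exactly $|H|^{|E_O|-|O|+1}$ solutions.

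Thus the number of correct completions is the same number $n_A\leq q^{|O|}$ for all zeros $\xi$ with $y(\xi)_A=y_A$. It follows that
\[
|\EXP\{F(Z)\,|\,Z_A=z_A\}|=\frac{n_A}{q^{|O|}}\cdot|\mu\{y':y'_A=y_A\}|\leq2^{-J^2/2}
\]
by (\ref{mu}). The same count with $A=\emptyset$ shows that the trivial seed belongs to some correct $z$, and there $F(z)=v_0=1$.
\end{proof}

\subsection{Construction of the unfavourable distributions}\label{se4sub5}
Let $G=(V,E)$ hide maxima to order $k$, and let $w=|V|$. Let $N$ be a large power of two and apply Lemma \ref{le9} with $J=\lfloor(\log_2N)^{2/3}\rfloor$. Then $q=N^{o(1)}$ and $L=N^{o(1)}$. The number $q^w2^{-J^2/2}$ is \emph{negligible}, that is, it tends to zero faster than every power of $1/N$. Set
\[
\beta=\lceil4p^*\rceil,\qquad\alpha=N^{-\beta}.
\]
A \emph{key} is a family $s=(s_i)_{i\in V}$ of maps $s_i:[N]\to\Sigma$. For $I\in[N]^V$ we write $s(I)=(s_i(I_i))_{i\in V}$.

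\begin{lemma}\label{le10}
Assume a) that $|E|\leq D$, or b) that $d^*\geq3$ and $G$ is a grid of side $2^R\leq D_0$. For large $N$ there are a random image $\bX$, uniformly distributed in case b), and functions $I=I(\bX)\in[N]^V$ and $\omega=\omega(\bX)\in[0,1]$ with the following properties.
\begin{itemize}
\item $I$ is uniformly distributed and independent of $\omega$, and $\EXP\omega>0$ does not depend on $N$.
\item For every key $s$, the distribution $P_s$ given by $\bX$ and
\[
\PROB\{Y=1|\bX\}=1/2+\alpha\cdot\omega\cdot F(s(I))
\]
belongs to $\PP$.
\item Given $I$, one can sample the digits of $\bX$, and compute $\omega$ up to a negligible error, in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi:\R^j\to[0,1]$ be $\lceil p\rceil$ times continuously differentiable with support in the interior of a unit cube, and let $|b_{\mathbf i}|\leq b$. Then
\begin{equation}\label{bumps}
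f_0(x)=\sum_{\mathbf i\in\Z^j}b_{\mathbf i}\,\chi(Kx-\mathbf i)\quad\text{is }(p,c\,bK^p)\text{--smooth}.
\end{equation}
This holds because its derivatives of order $\lceil p\rceil-1$ are bounded by $c\,bK^{\lceil p\rceil-1}$ and have Lipschitz constant $c\,bK^{\lceil p\rceil}$.

Fix an infinitely differentiable $\iota:\R\to[-1/2,1/2]$ with compact support and $\iota(t)=c_\iota t$ on $[-1,1]$, where $c_\iota>0$. After scaling $\iota$ down, $1/2+\iota(t_1-1/2)$ is $(p_1,C)$--smooth, and
\[
g_2(t)=1/2+\iota(t_1-t_2)\qquad\text{and}\qquad g_3(t)=1/2+\iota(t_1-t_2)\cdot\iota(1/2-t_3)
\]
are $(p_2,C)$--smooth.

Let $f_0$ be as in (\ref{bumps}) with $b=L+2$, applied to the first pixel or to the first $2\times2$ block of a window. Use $1/2+\rho\,c_\iota^{1-l}f_0$ as the node function of this block, and $1/2+\iota(t_1-1/2)$ on all higher levels. If $\rho LK^{p_1}\to0$, this shows that for large $N$
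\begin{equation}\label{admissible}
m(\bx)=1/2+\rho\cdot\max_{u\in U}f_0(\bx_{[u]})
\end{equation}
is allowed as one of the functions $m_a$ in Definition \ref{de1}. We will use the nondecreasing maps
\[
\Theta_0(j)=j,\qquad\Theta_1(j)=j+(1+v_j)/2,\qquad\Theta_2(j)=j+1/2
\]
from $\{0,\dots,L+1\}$ to $[0,L+2]$. Functions $m_a$ which are not mentioned below are constant.

a) Let $K$ be the smallest power of two larger than $|E|N^2$. Assign to the triples $(e,x,x')\in E\times[N]^2$ distinct grey values in $\{1/K,\dots,(K-1)/K\}$. Assign to the edges distinct positions $u_e\in U$. Draw $I$ uniformly. For $e=\{i,j\}$ give the pixel $u_e$ the grey value of $(e,I_i,I_j)$, and give all other pixels the value $0$. Set $\omega=1$.

Take an infinitely differentiable $\chi$ with support in $(-1/2,1/2)$ and $\chi(0)=1$. For a map $\Theta$ as above choose the coefficients such that $f_0(0)=0$ and such that $f_0$ equals $\Theta(\lambda_e(s_i(x),s_j(x')))$ at the grey value of $(e,x,x')$. Then (\ref{admissible}) gives $m(\bX)=1/2+\rho\,\Theta(\lambda(s(I)))$.

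If $d^*\geq2$, use $\Theta_1$ and $\Theta_2$ for $m_1$ and $m_2$. Then $m_1-m_2=\rho F(s(I))/2$, and we take $g=g_2$ and $\rho=2\alpha/c_\iota$. If $d^*=1$, use $\Theta_0$, $\rho=N^{-3p_1}$ and
\[
g(t)=\frac12+\alpha\sum_{j=0}^{L+1}v_j\,\chi\Big(\frac{t-1/2}\rho-j\Big).
\]
By (\ref{bumps}) this function is $(p_2,C)$--smooth for large $N$, since $\alpha\rho^{-p_2}\to0$. In both cases $\rho LK^{p_1}\leq N^{-p_1+o(1)}$, and $\eta(\bX)$ has the required form.

b) The first $2\times2$ blocks of the windows are exactly the $2\times2$ blocks of the rectangle $V'=U+\{0,1\}^2\supseteq V$. Let $K_0\geq|V'|$ be a fixed power of two, let $K=K_0N$, and identify $V'$ with a subset of $[K_0]$. Decompose a grey value $x<1$ as
\[
Kx=N\cdot\text{address}+\text{index}+\text{offset},\qquad\text{address}\in[K_0],\quad\text{index}\in[N],\quad\text{offset}\in[0,1).
\]
For uniform $\bX$ all addresses, indices and offsets are independent and uniform. Let $I_i$ be the index of the pixel $i\in V$.

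Call a $2\times2$ block of grey values \emph{aligned} if its addresses form, in the right order, a $2\times2$ block of $V'$. If all blocks of $V'$ are aligned, the map from pixels to addresses is a translation of $V'$ into itself, hence the identity. Put
\[
\chi_1(t)=\prod_{j=1}^4\big(16(t_j-1/4)(3/4-t_j)\big)_+^{\lceil p_1\rceil+1},
\]
and let $\omega$ be the minimum of $\IND_{\{\text{aligned}\}}\cdot\chi_1(\text{offsets})$ over all blocks of $V'$. It depends only on addresses and offsets. This gives the first and the third property.

The addresses and indices of a block determine its cube $\mathbf i\in\Z^4$ in (\ref{bumps}). Using $\chi_1$, with coefficient $-1$ on aligned cubes and $0$ elsewhere, we obtain $m_3=1/2-\rho\,\omega$.

For $m_a$ with $a=1,2$ use an infinitely differentiable $\chi$ which has support in $(0,1)^4$ and equals one on $[1/4,3/4]^4$. For an aligned cube, apply $s_i$ to the index belonging to each address $i\in V$. Take the largest resulting value $\lambda_e$ over the edges of $G$ between the four addresses, or $0$ if there is no such edge. Let the coefficient be $\Theta_a$ of this value. All other cubes get coefficient $0$. On the event $\omega>0$ we then have $m_1-m_2=\rho F(s(I))/2$. So $g=g_3$ gives
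\[
\eta(\bX)=1/2+c_\iota^2\rho^2\cdot\omega\cdot F(s(I))/2,
\]
and this is also true if $\omega=0$. Take $\rho=\sqrt{2\alpha}/c_\iota$. Again $\rho LK^{p_1}\leq N^{-p_1+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
There are at most $c\,\varepsilon^{-c'T}$ test sets, where $c'$ depends only on $\bar p$ and $l$. Since $\varepsilon^{-T}\leq\tau^{-T/\theta}\leq\tau^{-\bar p}$, this is polynomial in $n$. Membership in a test set is decided from $O(\log n)$ digits, and $\eta^{(t)}(\bx)$ is computed by repeating the $t$ updates. So the running time and the number of queries are polynomial in $n$.

Each round uses new data and $n\tau^4\geq n^{1/5}/16$. By Hoeffding's inequality and the union bound, with probability at least $1-1/n$ for large $n$, all empirical means of (\ref{means}) are within $\tau$ of their expectations given the earlier rounds. In the statistical query version this always holds. We work on this event. An update then satisfies
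\[
\int|\eta-\eta^{(t+1)}|^2d\PROB_{\bX}-\int|\eta-\eta^{(t)}|^2d\PROB_{\bX}\leq-2\sigma\tau\int_B(\eta-\eta^{(t)})\,d\PROB_{\bX}+\tau^2\leq-\tau^2.
\]
Hence there are at most $\tau^{-2}/4$ updates, and the iteration stops. Writing $B_y=\{\lfloor\eta_n\rfloor_\varepsilon=y\}$, we conclude
\begin{equation}\label{calibrated}
\Big|\int_{A\cap B_y}(\eta-\eta_n)\,d\PROB_{\bX}\Big|\leq3\tau\qquad\text{for all test sets }A\text{ and all }y\in\Gamma.
\end{equation}

The Taylor polynomial of a $[0,1]$-valued $(p,C)$--smooth function at any point is bounded by a constant on the unit ball around that point. So its coefficients are bounded by a constant. It follows that $g$ is Lipschitz continuous. By the chain rule, all derivatives of $f^{(a)}$ of order less than $\bar p$ are bounded and Lipschitz continuous. The constants are uniform over $\PP$.

Take the Taylor polynomial of $f^{(a)}$ of degree $\bar p-1$ on each cube and round its coefficients. For large $n$ this gives functions $\tilde f^{(a)}$ as in Lemma \ref{le5} with $|f^{(a)}-\tilde f^{(a)}|\leq c\,\varepsilon$. Consequently $\tilde\eta=g(\tilde m_1,\dots,\tilde m_{d^*})$ satisfies $|\eta-\tilde\eta|\leq c\,\varepsilon$ everywhere.

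For $y\in\Gamma$ let $\Phi_y$ be the function of Lemma \ref{le5} for $\sigma=2\,\IND_{\{g>y\}}-1$. Then $|\tilde\eta-y|\leq2(\tilde\eta-y)\Phi_y$ and $|\Phi_y|\leq3/2$. On $B_y$ we have $|\eta_n-y|\leq\varepsilon$, and therefore
\[
|\eta-\eta_n|\leq2(\eta-\eta_n)\Phi_y+c\,\varepsilon.
\]
Integrate over $B_y$, sum over $y$, and use (\ref{calibrated}) and Lemma \ref{le5}. This yields
\[
\int|\eta-\eta_n|\,d\PROB_{\bX}\leq c\,\varepsilon+c\,\varepsilon^{-1-d^*}K^{2T}\tau\leq c\,(\varepsilon+\varepsilon^{1-\theta}\tau)\leq c\,\varepsilon\leq c\,n^{-1/(5\theta)}.
\]
Finally, $\theta\leq c''(p_1+\sqrt D)/p_1$ with $c''$ depending only on $l$ and $d^*$. The assertion follows from (\ref{plugin}) with $c_1=1/(6c'')$.\hfill$\Box$

\medskip\noindent\textbf{Remark 5.}
If $g$ is nondecreasing in every argument, one can use
\[
\Phi_y=2\sum_{u_1,\dots,u_{d^*}\in U}\IND\big\{g\big(\tilde f^{(1)}(\bx_{[u_1]}),\dots,\tilde f^{(d^*)}(\bx_{[u_{d^*}]})\big)>y\big\}-1
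\]
instead. This function is positive exactly where $\tilde\eta>y$, and $1\leq|\Phi_y|\leq2D^{d^*}$. So the proof works with $T=d^*$ and gives an exponent which does not depend on $D$.

\subsection{Proof of Theorem \ref{th2}}
We will prove the following claim, with a constant $c_5\geq5$ of the kind allowed for $c_2$. Let $G$ be as in Lemma \ref{le10} with $w\leq D$, and let it hide maxima to an order $k\geq c_5p^*$. Then for all large $n$ there is a distribution $P_s$ from that lemma with
\begin{equation}\label{claim}
\Ex(f_n,P_s)\geq n^{-c_5p^*/k}.
\end{equation}

\emph{In the first step} we deduce the theorem from the claim. Let $\bar d=\sqrt D$ in part a) and $\bar d=D_0/\sqrt{\log(2D_0)}$ in part b). Note that $p^*=p_1$ in part b). By Lemmas \ref{le6} and \ref{le8} there is an absolute $c_6\in(0,1)$ such that, whenever $c_6\bar d\geq1$, a suitable graph with $k\geq c_6\bar d$ exists. If $c_6\bar d\geq c_5p^*$, then $\bar d\geq p^*$, and (\ref{claim}) gives the assertion for every $c_2\geq2c_5/c_6$.

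If $c_6\bar d<c_5p^*$ and $c_2=2+2c_5/c_6$, the asserted lower bound is at most $n^{-2}$. Consider a uniform $\bX$ and the two constant functions $\eta=1/2\pm1/(8n)$. The two samples have total variation distance at most $1/4$, and queries of tolerance $1/n$ can be answered identically in both cases. So the two excess risks sum to at least $3/(16n)$, and the assertion holds again.

\emph{In the second step} we collect some facts about the distributions $P_s$. For every decision rule $f$,
\begin{equation}\label{risk}
P_s\{f(\bX)\neq Y\}=1/2-\alpha\cdot\EXP\{(2f(\bX)-1)\cdot\omega\cdot F(s(I))\}.
\end{equation}
Thus the Bayes risk is $1/2-\alpha\cdot\EXP\omega\cdot\EXP|F(s(I))|$. Choose $z^*$ with $F(z^*)=1$, and let the key $s$ be uniformly distributed. By Chebyshev's inequality, with probability at least $1-4wq/N$, each $s_i$ takes the value $z_i^*$ on at least $N/(2q)$ indices. Since $\EXP\omega\cdot(2q)^{-w}=N^{-o(1)}$, we get with probability $1-o(1)$ over $s$
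\begin{equation}\label{bayes}
P_s\{f^*(\bX)\neq Y\}\leq1/2-N^{-\beta-1/4}.
\end{equation}

Identify $\Sigma$ with $\FF_q$, and let $\Tr:\FF_q\to\FF_2$ be the trace. Expand $F$ in characters,
\[
F=\sum_{\ba\in\FF_q^V}\hat F(\ba)\,e_{\ba},\qquad e_{\ba}(z)=(-1)^{\Tr(\sum_ia_iz_i)},\qquad|\hat F(\ba)|\leq1.
\]
Let $|\ba|$ be the number of nonzero entries of $\ba$, and let $F^>$ be the part of the sum with $|\ba|>k$. By (\ref{lowcorr}),
\begin{equation}\label{high}
\max_z|F(z)-F^>(z)|\leq q^w2^{-J^2/2},
\end{equation}
which is negligible.

\emph{In the third step} we prove (\ref{claim}) in case (i). Let $N$ be the smallest power of two with $N\geq n^{5/k}$. Fix $h:[N]^V\to[-1,1]$ and $\ba$ with $|\ba|>k$. For uniform $s$, the signs $(-1)^{\Tr(a_is_i(x))}$ with $a_i\neq0$ and $x\in[N]$ are independent and uniform. The average
\[
\Delta=N^{-w}\sum_{I\in[N]^V}h(I)\,e_{\ba}(s(I))
\]
is a multilinear polynomial in these signs. It has $N^{|\ba|}$ coefficients, each of absolute value at most $N^{-|\ba|}$, so $\EXP\Delta^2\leq N^{-k}$. Lemma \ref{le4} with $r=N^{k/(2w)}/e$ and Markov's inequality give
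\[
\PROB\{|\Delta|>N^{-k/4}\}\leq(r^{w/2}N^{-k/4})^r\leq e^{-r}.
\]
Sum over $\ba$ and use (\ref{high}). For large $N$ we obtain, with probability at least $1-q^we^{-r}$ over $s$,
\begin{equation}\label{small}
\Big|N^{-w}\sum_Ih(I)F(s(I))\Big|\leq N^{-k/5}\leq\min\{1/n,1/N\}.
\end{equation}

Let $P_0$ be the distribution with the same $\bX$ and an independent fair label. Fix the internal randomness of the classifier and answer all queries by their expectations under $P_0$. This produces queries $\phi$ and a rule $f$ which do not depend on $s$. Apply (\ref{small}) to
\[
h(I)=\EXP\{\omega\cdot(\phi(\bX,1)-\phi(\bX,0))/2\,|\,I\}\qquad\text{and}\qquad h(I)=\EXP\{\omega\cdot(2f(\bX)-1)\,|\,I\}.
\]
These are at most $\exp(n^{1/D})+1$ functions, and $r\geq n^{5/(2D)}/e$. Hence with probability $1-o(1)$ over $s$, both (\ref{bayes}) and all these instances of (\ref{small}) hold.

For such $s$ the expectations of each query under $P_s$ and $P_0$ differ by at most $2\alpha/n\leq1/n$. Consider the oracle for $P_s$ which returns the $P_0$-expectation whenever this is permitted, and the true one otherwise. With this oracle the classifier outputs $f$. By (\ref{risk}), the excess risk of $f$ is at least $N^{-\beta-1/4}-N^{-\beta-1}$. Averaging over $s$ and the internal randomness shows that for large $n$ some $s$ satisfies
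\[
\Ex(f_n,P_s)\geq N^{-\beta-1}\geq n^{-6(\beta+1)/k}\geq n^{-36p^*/k}.
\]

\emph{In the fourth step} we prove (\ref{claim}) in case (ii). Set $\kappa=\lfloor\gamma k/8\rfloor$ and $t=\lfloor\gamma\kappa/4\rfloor$. If $c_5$ is large enough in terms of $\gamma$ and $\kappa_0$, then
\[
\kappa\geq\kappa_0,\qquad t\geq\gamma\kappa/8\geq\gamma^2k/128,\qquad t\geq2\beta+3.
\]
In particular $k\geq\kappa^2/t$. For $j>k$ the number $j'=\lceil j/\kappa\rceil$ therefore satisfies $j'(\kappa-t)\leq j\leq j'\kappa$. So every set of more than $k$ vertices can be split into pieces whose sizes lie between $\kappa-t$ and $\kappa$.

We construct a test for equations of sparsity $\kappa$ over $\FF_q$ in dimension $N'=wN+\kappa$. View the secret as a key $s$, stored in $w$ blocks of length $N$, followed by $\kappa$ spare coordinates. The test runs through all $q^\kappa$ guesses for the spare coordinates.

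Let $A\subseteq V$ with $\kappa-t\leq|A|\leq\kappa$, and let $a_i\neq0$ for $i\in A$. We say that an equation \emph{fits} $(a_i)_{i\in A}$ if, for each $i\in A$, it has exactly one nonzero entry in block $i$ and this entry equals $a_i$, and if its other nonzero entries are the first $\kappa-|A|$ spare coordinates. This has probability
\[
N^{|A|}(q-1)^{-|A|}\Big/\binom{N'}\kappa\geq N^{-t-o(1)}.
\]
Given that the equation fits, the positions $I_i$ of its entries within the blocks $i\in A$ are independent and uniform.

One labelled image is generated as follows. Draw $\ba\in\FF_q^V$ uniformly. If $|\ba|\leq k$, output a draw from $P_0$. Otherwise proceed in four steps.
\begin{enumerate}
\item Split the support of $\ba$ into $j'\leq w$ pieces as above. For each piece read new equations until one fits.
\item These equations determine $I_i$ on the support of $\ba$. Draw the other $I_i$ uniformly, and draw $\bX$ given $I$.
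\item Subtract the guessed contribution of the spare coordinates from the $j'$ right-hand sides, and let $b$ be the sum of the results.
\item Set $Y=1$ with probability $1/2+\alpha\cdot\omega\cdot q^w\,2^{j'}\hat F(\ba)\,(-1)^{\Tr(b)}$.
\end{enumerate}
For large $N$ the last number lies in $[0,1]$. By Lemmas \ref{le9} and \ref{le10}, all this can be done in polynomial time up to a negligible error. We generate $2N^t$ pairs, using the same equations for all guesses. The expected number of equations read is at most $N^{2t+o(1)}=o((N')^{\gamma\kappa})$. So the available equations suffice with probability $1-o(1)$, and we may analyze the test as if their supply were unlimited.

Given the secret, the pairs are independent. In each pair $\bX$ has the distribution of Lemma \ref{le10} and is independent of $\ba$. In the null case $b$ is uniform given $(\bX,\ba)$, so for every guess the pairs have distribution $P_0$. In the planted case with the right guess,
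\[
\EXP\{(-1)^{\Tr(b)}\,|\,\bX,\ba\}=2^{-j'}e_{\ba}(s(I)).
\]
Averaging over $\ba$ gives $\PROB\{Y=1|\bX\}=1/2+\alpha\,\omega\,F^>(s(I))$. By (\ref{high}), the $2N^t$ pairs are then within negligible total variation distance of a sample from $P_s$.

For every guess and every $n\leq N^t$, the test trains $f_n$ on the first $n$ pairs and evaluates it, with fixed internal randomness, on the last $N^t$ pairs. It accepts if one of the empirical errors is at most $1/2-N^{-\beta-1}$. Its running time is polynomial in $N$. By Hoeffding's inequality and $t\geq2\beta+3$, an empirical error deviates from the conditional risk by $N^{-\beta-1}$ or more with probability at most $2e^{-N}$. Under $P_0$ every rule has risk $1/2$. So in the null case the test accepts with probability at most $2q^\kappa N^te^{-N}+o(1)=o(1)$.

For given $n$ let $N$ be the smallest power of two with $N^t\geq n$. Suppose that for infinitely many $n$ we have $\Ex(f_n,P_s)\leq N^{-\beta-1}$ for all keys $s$. By Markov's inequality the conditional excess risk is then at most $N^{-\beta-1/2}$ with probability $1-o(1)$. By (\ref{bayes}), with probability $1-o(1)$ the conditional risk is at most
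\[
1/2-N^{-\beta-1/4}+N^{-\beta-1/2}\leq1/2-2N^{-\beta-1}.
\]
Hence along infinitely many $N$ the test accepts in the planted case with probability $1-o(1)$. This contradicts Hypothesis (S). So for all large $n$ some key $s$ satisfies
\[
\Ex(f_n,P_s)>N^{-\beta-1}\geq n^{-2(\beta+1)/t}\geq n^{-1536\,p^*/(\gamma^2k)}.
\]
This proves (\ref{claim}) and thereby the theorem.\hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{Proc.\ FOCS 2003}.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity} 4.

Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{Proc.\ STOC 1988}.

Bollob\'as, B. (1988). The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics} 9.

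Borwein, P., Erd\'elyi, T., and K\'os, G. (1999). Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society} 79.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. \emph{Proc.\ NIPS 2013}. arXiv:1311.2271.

Dao, Q., Ishai, Y., Jain, A., and Lin, H. (2023). Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. \emph{Proc.\ CRYPTO 2023}.

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing} 47.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

H\'ebert-Johnson, \'U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{Proc.\ ICML 2018}.

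Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. \emph{Proc.\ CRYPTO 2003}.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45.

Kearns, M., and Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. \emph{Journal of Computer and System Sciences} 48.

Kohler, M., Krzy\.zak, A., and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.

Kohler, M., Krzy\.zak, A., and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. \emph{Annals of the Institute of Statistical Mathematics} 74. arXiv:2003.01526.

Kohler, M., and Langer, S. (2025). Statistical theory for image classification using deep convolutional neural network with cross-entropy loss under the hierarchical max-pooling model. \emph{Journal of Statistical Planning and Inference} 234.

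Kohler, M., and Walter, B. (2023). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. \emph{IEEE Transactions on Information Theory} 69.

Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Podolskii, V., and Proskurin, N. (2022). Polynomial threshold functions for decision lists. arXiv:2207.09371.

Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22.

\v{S}palek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.

Thaler, J. (2016). Lower bounds for the approximate degree of block-composed functions. \emph{Proc.\ ICALP 2016}.

Urquhart, A. (1987). Hard examples for resolution. \emph{Journal of the ACM} 34.

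\endgroup
\end{document}
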